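# MAXIMAL MONOTONE OPERATORS AS SUBDIFFERENTIALS ON INCOMPLETE SEPARABLE NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every maximal monotone operator on an incomplete separable normed space is the Clarke subdifferential of a uniformly continuous nonconvex function. On an infinite dimensional separable Banach space the same holds outside any prescribed dense linear subspace. The function may have any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, and this condition is sharp. A normed space, separable or not, is complete if and only if every uniformly continuous function with monotone subdifferential is convex.

## 1. Introduction

A lower semicontinuous function whose Clarke subdifferential is monotone must be convex. This was proved by Poliquin [13] in finite dimensions, by Correa, Jofré and Thibault [5] in reflexive spaces, and by Luc [10] in all Banach spaces; see also [6]. Two related criteria need no completeness: one uses the monotonicity of the directional upper derivative [11], and the other, for continuous functions, uses the maximal monotonicity of the subdifferential of convex analysis [15, Theorem 1(iv)]. It is therefore natural to ask what remains of Luc's theorem in an incomplete space, at least when the function is continuous and its subdifferential is maximal monotone.

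The closest examples known to us come from convex analysis. Closed convex sets without support points were constructed by Klee [9] and by Borwein and Tingley [3], and Fonf [8] found one in every incomplete separable normed space. Wachsmuth [16] gave a finite lower semicontinuous convex function with empty subdifferential on an incomplete space. The function equal to $0$ on Fonf's set and to $1$ elsewhere has Clarke subdifferential $\{0\}$ everywhere, so completeness cannot simply be deleted from Luc's theorem. These functions are discontinuous, however, and they say nothing about which operators can occur as subdifferentials.

We show that on an incomplete separable normed space *every* maximal monotone operator occurs, as does every continuous map into the dual. The function can be chosen bounded and Hölder continuous of all orders less than one. Alternatively, it can be chosen uniformly close to any given Lipschitz function. The construction takes place in the completion and also yields a result on Banach spaces. For instance, there is a Hölder function $f$ on $\ell_2$ such that
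$$\partial f(x)=\{(-x_2,x_1,-x_4,x_3,\dots)\}$$
whenever $x$ has infinitely many nonzero coordinates.

Lipschitz functions with prescribed subdifferentials were studied by Borwein, Moors and Wang [2], but no Lipschitz function can behave in this way. Our result is closer in spirit to the Lusin type theorems of Alberti [1] and of Moonens and Pfeffer [12], which prescribe a gradient in $\mathbb R^n$ outside a set of small or zero measure. From the work on supportless sets we take the idea of placing the troublesome points in the completion, outside the space itself. The proof builds the epigraph of the function from finite dimensional pieces in general position.

## 2. Preliminaries

All spaces are real. For a continuous function $f$ on a normed space $X$, the generalized subderivative and subdifferential [4], [14] are
$$f^\uparrow(x;v)=\sup_{\varepsilon>0}\ \limsup_{y\to x,\ t\downarrow0}\ \inf_{\|u-v\|\le\varepsilon}\frac{f(y+tu)-f(y)}t,$$
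$$\partial f(x)=\{x^*\in X^*:\langle x^*,v\rangle\le f^\uparrow(x;v)\text{ for all }v\in X\}.$$

Let $\Omega\subset X$. A set-valued operator $T$ from $\Omega$ to $X^*$ will be called *admissible* if the following hold whenever $x_n\to x$ in $\Omega$ and $x_n^*\in T(x_n)$:

(T1) $T(x)$ is convex and weak* closed, possibly empty;

(T2) if $\{x_n^*\}$ is norm bounded and converges weak* to $x^*$, then $x^*\in T(x)$;

(T3) if $\|x_n^*\|\to\infty$ and $x_n^*/\|x_n^*\|$ converges weak* to $z^*$, then $T(x)+z^*\subset T(x)$.

The empty operator, all norm continuous single-valued maps, and all restrictions of admissible operators are admissible.

**LEMMA 2.1.** (a) *Every maximal monotone operator on $X$ is admissible.*

(b) *Let $X$ be separable, $T$ admissible, $x\in\Omega$, $v\in X$ and $\beta\in\mathbb R$. Suppose that either $T(x)\ne\emptyset$ and $\beta>\sup_{x^*\in T(x)}\langle x^*,v\rangle$, or $T(x)=\emptyset$ and $v=0$. Then for each $\varepsilon>0$ there is $\rho>0$ such that*
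$$\langle y^*,v\rangle\le\beta+\varepsilon\|y^*\|\quad\text{whenever }y\in\Omega,\ \|y-x\|<\rho,\ y^*\in T(y).\tag{1}$$

PROOF. (a) By maximality, $T(x)$ consists of those $x^*$ for which $\langle x^*-y^*,x-y\rangle\ge0$ for all $(y,y^*)$ in the graph of $T$. This gives (T1) and (T2). For (T3), divide $\langle x_n^*-y^*,x_n-y\rangle\ge0$ by $\|x_n^*\|$. In the limit $\langle z^*,x-y\rangle\ge0$, and so $T(x)+z^*\subset T(x)$.

(b) Otherwise there are $y_n\to x$ and $y_n^*\in T(y_n)$ with $\langle y_n^*,v\rangle>\beta+\varepsilon\|y_n^*\|$. Closed balls of $X^*$ are weak* sequentially compact. If $\{y_n^*\}$ has a bounded subsequence, (T2) gives $x^*\in T(x)$ with $\langle x^*,v\rangle\ge\beta$, which is excluded. Hence $\|y_n^*\|\to\infty$, and a subsequence of $y_n^*/\|y_n^*\|$ has a weak* limit $z^*$ with $\langle z^*,v\rangle\ge\varepsilon$. Then $v\neq0$, so $T(x)\ne\emptyset$. Repeated use of (T3) shows that $\langle\cdot,v\rangle$ is unbounded above on $T(x)$, a contradiction. ∎

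In the rest of this section $E$ is an infinite dimensional Banach space, $D$ is a dense linear subspace, and $h:E\to\mathbb R$ is Lipschitz with constant $\ell$. We give $E\times\mathbb R$ the norm $\|y\|+|b|$.

A *frame* is a nonempty closed subset of $E\times\mathbb R$ contained in $(D\times\mathbb R)\cap\operatorname{epi}h$. For a frame $A$ and $M\ge\ell$, put
$$A^M(y)=\inf\{a+M\|y-w\|:(w,a)\in A\}.$$
This is the greatest $M$-Lipschitz function whose epigraph contains $A$. In particular $A^M\ge h$. We shall often use the implication
$$(w,a)\in\operatorname{epi}h,\quad b\ge a+M\|y-w\|\quad\Longrightarrow\quad(M-\ell)\|y-w\|\le b-h(y).\tag{2}$$

For a finite dimensional subspace $F\subset D$ and $L\ge\ell+1$, consider the convex cone
$$K(F,L)=\{(u,b)\in F\times\mathbb R:b\ge L\|u\|\}.$$
If $A$ is a frame, so is $A+K(F,L)$. Only closedness needs checking. Suppose that a sequence of sums $(w_n,a_n)+(u_n,b_n)$ converges. By (2), $\{u_n\}$ is bounded, hence so is $\{w_n\}$. Since $a_n\ge h(w_n)$ and $b_n\ge0$, the sequence $\{b_n\}$ is bounded too. A subsequence of $(u_n,b_n)$ therefore converges, and the assertion follows.

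An *$M$-segment on $A$* is a set
$$\{q+s(d,M\|d\|):0\le s\le1\},\qquad q\in A,\ d\in D.$$
It lies in $(D\times\mathbb R)\cap\operatorname{epi}A^M$. The next lemma attaches many such segments to a frame without creating limit points outside $D\times\mathbb R$.

**LEMMA 2.2.** *Let $A$ be a frame, $M'\ge M\ge\ell+1$ and $\delta>0$. Assume that $A^M-h$ is bounded. There is a union $R$ of $M$-segments on $A$ such that $A\cup R$ is a frame and*
$$(A\cup R)^{M'}\le A^M+\delta.$$
*If $E$ is separable, countably many segments suffice.*

PROOF. Put $\eta=\delta/(1+M+M')$. Let $\mu$ be the density character of $E$, regarded as an initial ordinal, and let $\{y_\alpha:\alpha<\mu\}\subset D$ be dense. Choose $(w_\alpha,a_\alpha)\in A$ with
$$a_\alpha+M\|y_\alpha-w_\alpha\|\le A^M(y_\alpha)+\eta.$$
By (2), the vectors $y_\alpha-w_\alpha$ form a bounded set.

We select vectors $e_\alpha\in D$ by induction. Let $Y_\alpha$ be the closed linear span of the vectors $y_\gamma,w_\gamma$ with $\gamma\le\alpha$ and $e_\gamma$ with $\gamma<\alpha$. It is finite dimensional if $E$ is separable, and has density character less than $\mu$ otherwise. Thus $Y_\alpha\ne E$. Riesz's lemma and the density of $D$ provide $e_\alpha\in D$ with $\|e_\alpha\|\le1$ and $\operatorname{dist}(e_\alpha,Y_\alpha)\ge1/2$.

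Set $d_\alpha=y_\alpha-w_\alpha+\eta e_\alpha$, and let $R$ be the union of the segments
$$\{(w_\alpha,a_\alpha)+s(d_\alpha,M\|d_\alpha\|):0\le s\le1\}.$$
Using their upper endpoints, we obtain
$$(A\cup R)^{M'}(y_\alpha)\le a_\alpha+M\|d_\alpha\|+M'\eta\le A^M(y_\alpha)+\delta.$$
By continuity this estimate holds on $E$.

It remains to see that $A\cup R$ is closed. Let $q_n\to q$, where $q_n$ lies on the segment of index $\alpha_n$ and has parameter $s_n$. After passing to a subsequence, the ordinals $\alpha_n$ are constant or strictly increasing. In the first case $q\in R$. In the second case the first component of $q_{n-1}$ belongs to $Y_{\alpha_n}$, whence
$$s_n\eta/2\le\|q_n-q_{n-1}\|\to0.$$
The vectors $d_\alpha$ are bounded, so $\operatorname{dist}(q_n,A)\to0$ and $q\in A$. ∎

The last lemma inserts a prescribed subgradient. We attach a small disc with the required slope, joined to the frame by segments along its rim.

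**LEMMA 2.3.** *Let $K=K(F,L)$, and let $B$ be a frame with $B+K=B$. Let $x\in E\setminus D$, $x^*\in E^*$ and $\eta>0$, and assume*
$$\|x^*\|\le L-1,\qquad M\ge L,\qquad M'\ge4M.$$
*There exist $p\in D$, $c\in\mathbb R$ and $r>0$ with $\|p-x\|+r<\eta$, and a union $W$ of $M$-segments on $B$, such that, with*
$$P=\{(p+u,c+\langle x^*,u\rangle):u\in F,\ \|u\|\le r\},$$
*the following hold:*

(i) *$W$ and $P$ are compact subsets of $(D\times\mathbb R)\cap\operatorname{epi}B^M$, and the points of $P$ with $\|u\|=r$ belong to $W$;*

(ii) *the frame $G=(B\cup W\cup P)+K$ satisfies $G^{M'}(y)\ge c+\langle x^*,y-p\rangle$ for all $y$ near $p$.*

PROOF. We first show that $B^{3M}(x)<B^{M'}(x)$. If equality held, a minimizing sequence $(w_n,a_n)$ for $B^{M'}(x)$ would satisfy $(M'-3M)\|x-w_n\|\to0$, and would therefore converge to $(x,B^{M'}(x))$. This is impossible, because $B$ is closed and $x\notin D$.

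By continuity there are $p\in D$ with $\|p-x\|<\eta$ and $(w_0,a_0)\in B$ such that
$$a_0+3M\|p-w_0\|<B^{M'}(p).$$
Let $u_0\in F$ be a nearest point to $p-w_0$, so that $\|u_0\|\le2\|p-w_0\|$. Put $(w,a)=(w_0+u_0,a_0+L\|u_0\|)\in B$ and $d=p-w$. Then
$$\operatorname{dist}(d,F)=\|d\|,\qquad a+M\|d\|<B^{M'}(p).\tag{3}$$
Take $c$ strictly between $a+M\|d\|$ and $B^{M'}(p)$. Take $r>0$ so small that $\|p-x\|+r<\eta$ and $2Lr\le c-a-M\|d\|$. For $u\in F$ with $\|u\|\le r$, the point
$$q_u=(w+u,\ c-M\|d\|+\langle x^*,u\rangle)$$
belongs to $(w,a)+K\subset B$, and $q_u+(d,M\|d\|)$ is the corresponding point of $P$. Let $W$ be the union of the segments joining these two points for $\|u\|=r$. Property (i) follows.

Write $\lambda(y)=c+\langle x^*,y-p\rangle$. Clearly $P+K\subset\operatorname{epi}\lambda$. A point $(y,b)\in W+K$ satisfies
$$y=p+u-sd+u',\qquad b\ge c+\langle x^*,u\rangle-sM\|d\|+L\|u'\|$$
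for some $u,u'\in F$ with $\|u\|=r$ and some $s\in[0,1]$. By (3) we have $s\|d\|\le\|y-p\|$, and hence $\|u'\|\ge r-2\|y-p\|$. Consequently
$$b-\lambda(y)\ge\|u'\|-(M+L-1)s\|d\|\ge r-3M\|y-p\|.$$
Thus $G$ lies in the epigraph of
$$\min\{B^{M'},\ \lambda,\ \lambda+r-3M\|\cdot-p\|\}.$$
This function is $M'$-Lipschitz and equals $\lambda$ near $p$, which proves (ii). ∎

## 3. Prescribed subdifferentials

Fix $\theta>0$ and a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with
$$\lim_{t\downarrow0}\omega(t)/t=\infty.\tag{4}$$
We call a uniformly continuous function $f$ a *$(\theta,\omega)$-perturbation* of $h$ if $0\le f-h\le\theta$ and
$$|(f-h)(x)-(f-h)(y)|\le\omega(\|x-y\|)\qquad(x\ne y).$$
For $h=0$ and $\omega(t)=t\log(e+1/t)$, such a function is bounded and Hölder continuous of every order less than one. For $h=-\|\cdot\|$ it is nonconstant and bounded above, and so is not convex.

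The main result is the following.

**THEOREM 3.1.** *Let $E$ be an infinite dimensional Banach space, $D$ a dense linear subspace, and $T$ an admissible operator on a set $\Omega\subset E\setminus D$. Assume that $E$ is separable or that $T$ has empty graph. Then every Lipschitz function $h$ on $E$ has a $(\theta,\omega)$-perturbation $f$ such that, for all $x\in\Omega$,*
$$\begin{aligned}f^\uparrow(x;v)&=\sup_{x^*\in T(x)}\langle x^*,v\rangle\quad(v\in E)&&\text{if }T(x)\ne\emptyset,\\ f^\uparrow(x;0)&=-\infty&&\text{if }T(x)=\emptyset.\end{aligned}\tag{5}$$
*In particular, $\partial f=T$ on $\Omega$.*

PROOF. *Choice of the data.* Suppose first that the graph of $T$ is nonempty. For each $n$, its part where $\|x^*\|\le n$ is separable and metrizable in the product of the norm and weak* topologies. Take a countable dense subset of each part, and list all these points as $(x_k,x_k^*)$, $k\ge1$, repeating each infinitely often. Choose $z_k\in D$ with
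$$\|z_k\|\le1,\qquad\langle x_k^*,z_k\rangle\ge\|x_k^*\|/2.$$
Choose increasing finite dimensional subspaces $F_k\subset D$, with dense union, such that $z_k\in F_k$. If the graph is empty, simply put $F_k=\{0\}$ and $x_k^*=0$.

Let $\ell$ be a Lipschitz constant of $h$. Choose numbers satisfying
$$L_1\ge\ell+1,\qquad L_k\ge\|x_k^*\|+1,\qquad M_k=kL_k,\qquad L_{k+1}\ge4M_k,$$
and put $K_k=K(F_k,L_k)$. By (4) there are $\delta_k\in(0,2^{-k}\theta]$ such that
$$\min\{2M_kt,\delta_k\}\le2^{-k}\omega(t)\qquad(t>0).\tag{6}$$

*Construction of $f$.* Let $N$ be a maximal subset of $D$ whose points are at mutual distances at least $\delta_1/(4M_1)$. Then
$$A_1=\{(w,h(w)):w\in N\}+K_1$$
is a frame, and $h\le A_1^{M_1}\le h+\delta_1$.

Suppose that $A_k$ is a frame with $A_k+K_k=A_k$. Put $f_k=A_k^{M_k}$, and suppose that $f_k-h$ is bounded. Lemma 2.2 with $(M,M',\delta)=(M_k,M_{k+1},\delta_{k+1})$ gives a set $R_k$. Put
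$$B_k=(A_k\cup R_k)+K_k.$$
Apply Lemma 2.3 to $K_k,B_k,x_k,x_k^*$ with $(M,M',\eta)=(M_k,L_{k+1},1/k)$, obtaining $p_k,c_k,r_k,W_k,P_k$. If the graph of $T$ is empty, take $W_k=P_k=\emptyset$ instead. Define the frames
$$C_k=(B_k\cup W_k)+K_k,\qquad G_k=(C_k\cup P_k)+K_k,\qquad A_{k+1}=G_k+K_{k+1}.$$

The epigraph of $f_k$ is stable under addition of $K_k$, because $A_k$ is. It is also stable under addition of any $(d,b)$ with $b\ge M_k\|d\|$. Hence it contains $B_k$, then $W_k\cup P_k$ by Lemma 2.3(i), and finally $A_{k+1}$. Together with Lemma 2.2 this gives
$$f_k\le f_{k+1}\le f_k+\delta_{k+1},$$
so the induction continues.

Put $f_0=h$. Each difference $f_k-f_{k-1}$ is $2M_k$-Lipschitz and takes values in $[0,\delta_k]$. By (6), the uniform limit $f=\lim f_k$ is a $(\theta,\omega)$-perturbation of $h$.

The set $S=\bigcup_kA_k$ lies in $\operatorname{epi}f$, and its closure contains the graph of $f$. Indeed, given $y$, choose $(w_k,a_k)\in A_k$ with $a_k+M_k\|y-w_k\|\le f(y)+1/k$. Then $w_k\to y$ by (2), and $f(w_k)\le a_k\le f(y)+1/k$.

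*The lower estimate.* The epigraph of the $L_{k+1}$-Lipschitz function $G_k^{L_{k+1}}$ contains $A_{k+1}$. Therefore $f\ge f_{k+1}\ge G_k^{L_{k+1}}$. Since also $f(p_k)\le c_k$, Lemma 2.3(ii) shows that $f-x_k^*$ has a local minimum at $p_k$. Thus, for any $v$, $\varepsilon$, $k$ and all sufficiently small $t>0$,
$$\inf_{\|u-v\|\le\varepsilon}\frac{f(p_k+tu)-f(p_k)}t\ge\langle x_k^*,v\rangle-\varepsilon\|x_k^*\|.$$
Let $x^*\in T(x)$. Along a suitable subsequence $p_k\to x$, while $x_k^*$ remains bounded and converges weak* to $x^*$. Hence $f^\uparrow(x;v)\ge\langle x^*,v\rangle$.

*The upper estimate.* Let $x,v,\beta$ satisfy one of the two alternatives in Lemma 2.1(b). To obtain (5), it remains to prove that $f^\uparrow(x;v)\le\beta$.

Fix $\varepsilon>0$ and take $\rho$ as in (1); any $\rho$ will do if the graph is empty. Choose $v'\in\bigcup_kF_k$ with $\|v'-v\|\le\varepsilon$. Choose $m$ such that for all $k\ge m$,
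$$v'\in F_k,\qquad L_k\|v'\|-\varepsilon M_k\le\beta,\qquad\frac1k+\frac{\theta+1}{L_k-\ell}<\frac\rho2.\tag{7}$$
Since $x\notin D$, the point $(x,f(x))$ lies outside the closed set $A_m$. Let $U$ be an open ball about this point, disjoint from $A_m$, such that
$$\|y-x\|<\rho/2,\qquad b-h(y)\le\theta+1\qquad\text{for }(y,b)\in U.\tag{8}$$

Relabel the chain
$$A_m\subset B_m\subset C_m\subset G_m\subset A_{m+1}\subset\cdots$$
as $S_0\subset S_1\subset\cdots$. We claim the following.

> If $j\ge1$ and $q\in U\cap(S_j\setminus S_{j-1})$, there are $u$ with $\|u-v\|\le5\varepsilon$ and $\tau\in(0,\infty]$ such that $q+t(u,\beta)\in S_j$ for $0\le t<\tau$, and $q+\tau(u,\beta)\in S_{j-1}$ if $\tau$ is finite.

Each $S_j$ is stable under upward translations. It is therefore enough to prove the claim with some $\beta'\le\beta$ in place of $\beta$. There are three cases.

(a) *$S_j$ is $B_k$ or $C_k$.* Then $q=q_0+s(d,M_k\|d\|)+\kappa$, where $q_0\in S_{j-1}$ is the lower endpoint of one of the attached segments and $\kappa\in K_k$. Since $S_{j-1}+K_k=S_{j-1}$, we have $s\|d\|>0$. Take
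$$u=v'-\varepsilon d/\|d\|,\qquad\beta'=L_k\|v'\|-\varepsilon M_k,\qquad\tau=s\|d\|/\varepsilon.$$
The claim follows from the identity
$$q+t(u,\beta')=q_0+s(1-t/\tau)(d,M_k\|d\|)+\big[\kappa+t(v',L_k\|v'\|)\big],$$
in which the bracket belongs to $K_k$.

(b) *$S_j=A_{k+1}$.* We can write $q=q_0+(d,L_{k+1}\|d\|)$ with $q_0\in G_k$ and $0\ne d\in F_{k+1}$. Take
$$u=v'-\varepsilon d/\|d\|,\qquad\beta'=L_k\|v'\|-\varepsilon L_{k+1},\qquad\tau=\|d\|/\varepsilon.$$
This time
$$q+t(u,\beta')=\big[q_0+t(v',L_k\|v'\|)\big]+(1-t/\tau)(d,L_{k+1}\|d\|).$$
The bracket belongs to $G_k$, and for $t\le\tau$ the last term belongs to $K_{k+1}$.

(c) *$S_j=G_k$.* By Lemma 2.3(i),
$$q=(p_k+u_0,\ c_k+\langle x_k^*,u_0\rangle)+(u',b')$$
with $u_0\in F_k$, $\|u_0\|<r_k$ and $(u',b')\in K_k$. From (2) and (8) we get $\|u'\|\le(\theta+1)/(L_k-\ell)$. As $\|p_k-x_k\|+r_k<1/k$, relations (7) and (8) yield $\|x_k-x\|<\rho$.

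Put $u=v'-4\varepsilon z_k\in F_k$ and $\beta'=\langle x_k^*,u\rangle$. By (1),
$$\beta'\le\langle x_k^*,v\rangle+\varepsilon\|x_k^*\|-2\varepsilon\|x_k^*\|\le\beta.$$
Let $\tau$ be the first time at which $\|u_0+tu\|=r_k$, with $\tau=\infty$ if $u=0$. Before that time $q+t(u,\beta')$ lies in $P_k+K_k$. At that time it lies in $W_k+K_k\subset C_k$. The claim is proved.

Let $2\sigma$ be the radius of $U$, and let $0<t<\sigma/(\|v\|+5\varepsilon+|\beta|)$. Start from a point $(y,b)\in S$ at distance less than $\sigma$ from $(x,f(x))$, and apply the claim repeatedly. Up to time $t$ the resulting broken line stays in $U$, so it does not meet $S_0$. The index $j$ decreases at each break. Hence there are finitely many breaks, and the line is defined up to time $t$.

Its average velocity is $(u,\beta)$ for some $u$ with $\|u-v\|\le5\varepsilon$. Since $S\subset\operatorname{epi}f$, we obtain
$$\inf_{\|u-v\|\le5\varepsilon}f(y+tu)\le b+t\beta.$$
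The left side is continuous in $y$, because $f$ is uniformly continuous. The closure of $S$ contains the graph of $f$, so the inequality holds with $b=f(y)$ for every $y$ near $x$, and for the same range of $t$. As $\varepsilon$ was arbitrary, $f^\uparrow(x;v)\le\beta$.

This proves (5). The equality $\partial f=T$ on $\Omega$ follows from (T1) and the separation theorem. ∎

In an incomplete space the exceptional set can be placed entirely outside the space.

**THEOREM 3.2.** *Let $X$ be an incomplete separable normed space, and let $T$ be an admissible operator on $X$, for example a maximal monotone one. Then every Lipschitz function $h$ on $X$ has a $(\theta,\omega)$-perturbation $f$ with*
$$\partial f(x)=T(x)\qquad\text{for every }x\in X.$$
*If $T$ has empty graph, separability is not needed.*

PROOF. Let $E$ be the completion of $X$. Identify $E^*$ with $X^*$, extend $h$ to $E$, and take $z\in E\setminus X$. The operator $T$ remains admissible when $X$ is regarded as a subset of $E$. Apply Theorem 3.1 with $D=X$ and $\Omega=z+X$ to $T(\cdot-z)$ and $h(\cdot-z)$. Translating back, we obtain a $(\theta,\omega)$-perturbation $g$ of $h$ on $E$ satisfying (5) at every point of $X$.

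Let $f=g|_X$ and $x,v\in X$. The infimum of $g(y+tu)$ over $\|u-v\|\le\varepsilon$ is unchanged when $u$ is restricted to $X$, and it depends continuously on $y$. Hence $f^\uparrow(x;v)=g^\uparrow(x;v)$. Now (5), (T1) and separation for the topology $\sigma(X^*,X)$ give $\partial f(x)=T(x)$. ∎

In both theorems $f$ can be made at once bounded, nonconvex and of modulus $\omega$. Take $h=\min\{\|\cdot\|,a\}$ with $a>0$ so small that $\min\{t,a\}\le\omega(t)/2$ for all $t>0$, and use the pair $(a/2,\omega/2)$ in place of $(\theta,\omega)$. The resulting function is bounded and nonconstant, hence not convex.

**COROLLARY 3.3.** *For a normed space $X$ the following are equivalent:*

(i) *$X$ is complete;*

(ii) *every uniformly continuous function on $X$ with monotone subdifferential is convex.*

*If $X$ is separable, they are also equivalent to each of the following:*

(iii) *every uniformly continuous function on $X$ with maximal monotone subdifferential is convex;*

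(iv) *every uniformly continuous function on $X$ with $\partial f\equiv\{0\}$ is constant.*

PROOF. By [10, Theorem 3.1], a lower semicontinuous function on a Banach space with monotone subdifferential is convex. Thus (i) implies (ii), which implies (iii). The zero operator is maximal monotone, and a convex function with $\partial f\equiv\{0\}$ is constant, so (iii) implies (iv).

If $X$ is incomplete, apply Theorem 3.2 with $h=-\|\cdot\|$. The empty operator shows that (ii) fails. In the separable case the zero operator shows that (iv) fails. ∎

## 4. Final remarks

Condition (4) cannot be weakened. If $\liminf_{t\downarrow0}\omega(t)/t<\infty$, subdivision of segments shows that every $(\theta,\omega)$-perturbation of a Lipschitz function is Lipschitz. A Lipschitz function on $X$ extends to the completion with the same subdifferential at points of $X$. For $a,c\in X$ and $b\in(a,c)$, Lebourg's mean value theorem [4, Theorem 2.3.7] then gives subgradients $x^*$ and $y^*$, at points of $(a,b)$ and $(b,c)$ respectively, with
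$$f(b)-f(a)=\langle x^*,b-a\rangle,\qquad f(c)-f(b)=\langle y^*,c-b\rangle.$$
If $\partial f$ is monotone, then $\langle x^*,c-a\rangle\le\langle y^*,c-a\rangle$, and so $f$ is convex. Thus, for such an $\omega$ and for $h=-\|\cdot\|$, no monotone operator can be obtained.

It was observed in [10, Section 4] that on a Banach space the subdifferential is monotone exactly when the directional upper derivative is. The latter property characterizes convexity of lower semicontinuous functions on every topological vector space [11]. By Corollary 3.3, this equivalence holds in no other normed space, even for uniformly continuous functions.

Nor does Luc's theorem extend to any nonnormable metrizable locally convex space $X$. Here the balls in the definition of $f^\uparrow$ are replaced by neighborhoods, as in [14]. By Eidelheit's theorem [7], the completion of $X$, being a nonnormable Fréchet space, admits a continuous open linear surjection $Q$ onto $\mathbb R^{\mathbb N}$. Put
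$$f(x)=\sum_n2^{-n}\arctan (Qx)_n.$$
This function is continuous, bounded and nonconstant on $X$. For each open neighborhood $V$ of zero in the completion, $Q(V)$ contains a coordinate axis $\mathbb Re_n$. Given $\lambda>0$, take $u\in V$ with $Qu=-\lambda e_n$. Then
$$\frac{f(y+tu)-f(y)}t\longrightarrow-\frac{2^{-n}\lambda}{1+(Qx)_n^2}\qquad(y\to x,\ t\downarrow0).$$
Since $V\cap X$ is dense in $V$ and $\lambda$ is arbitrary, $f^\uparrow(x;0)=-\infty$ on $X$. So $\partial f$ is empty, hence monotone. Among metrizable locally convex spaces, therefore, the convexity criterion for continuous functions holds precisely in those whose topology is given by a complete norm.

We do not know whether separability can be removed from Theorem 3.2 for operators with nonempty graph.
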